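# The Optimal Delay Exponent of Hardware Constrained Dynamic Spectrum Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secondary user in a hardware constrained Dynamic Spectrum Access (DSA) system must divide every frame between sensing and transmitting. We determine the best Large Deviations (LD) exponent of its probability of excessive delay over all causal policies, including those that watch the queue and know the delay bound. The channels may be unequal and dependent, in frequency and in time. We assume a finite hidden Markov spectrum with positive transition probabilities and an all-busy state, and stabilizable finite-state Markov traffic. The optimal exponent is the limiting value of an explicit deterministic game, for which we give an error bound and a matching policy. The spectrum and the hardware enter this game only through the optimal effective capacity curve. The exponent lies between the classical effective capacity exponent and twice that exponent, and the factor two is best possible in this class of systems. A single policy that must serve all delay bounds cannot beat the classical exponent.

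## I. Introduction

Sensing-based Dynamic Spectrum Access (DSA) lets a Secondary User (SU) transmit on the channels that the Primary Users (PUs) leave idle. Its weak point is Quality of Service (QoS). The service is random, and a radio that senses one channel at a time, and cannot transmit meanwhile, pays for each channel it examines with transmission time. Before placing delay sensitive traffic on such a link, one would like to know how rare long delays can be made by *any* access mechanism.

The sensing / transmitting trade-off was posed in [2] as a stopping problem for mean throughput. In [1], Vassilaras and Alexandropoulos replaced throughput by the Large Deviations (LD) exponent of the delay. They optimized it over stopping rules fixed in advance, for independent and identical channels, and left unequal and dependent channels open. Their criterion amounts to maximizing the effective capacity of [3], which was applied to cognitive radio in [4]. In [5], myopic sensing was shown to maximize this quantity for identical Markov channels, with one channel sensed per slot and constant rate traffic. LD optimality among queue-aware policies is known for sharing a server between flows [6] and for queue overflow in wireless scheduling [7], including certain forms of partial channel information [8]. In [9], queue-aware power control was shown to make the queue length tail decay faster than exponentially. These results do not give the best delay exponent when the traffic is random and the policy selects the distribution of the service.

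In this paper, we determine that exponent for hidden Markov spectra and Markov traffic, under assumptions A1–A3 of Section II.

- The optimal exponent exists and is the limiting value of a deterministic "serve or pay" game. A policy that switches among effective capacity maximizing plans comes arbitrarily close to it (Theorem 1).
- It lies between the classical exponent and twice the classical exponent (Theorem 2). The factor two is approached with unequal, dependent channels (Theorem 4).
- Two links have the same optimal exponents for all stabilizable traffic exactly when their optimal effective capacity curves agree (Corollary 1).
- A policy that does not depend on the delay bound cannot beat the classical exponent (Theorem 3).

Several ideas are borrowed. Games as limits of rare event control in queues appear in [10]. Steering a real system by a simulated one is the "control with a guide" of [11]. The indifference price in Lemma 3 resembles the optimal bid in Richman games [12]. The factor two between a quasiconcave function and its concave majorant is classical [13].

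## II. Problem Formulation

Time is divided into frames of $K$ sensing slots. In each frame the SU senses some of $W$ channels, one per slot. If it stops after $k$ slots having found $s$ idle channels, it can send $s(K-k)c$ packets in that frame. A *rule* is a decision tree that specifies which channel to sense next and when to stop. We do not require $W\le K$.

Only the following features will be used. The spectrum state $Z_t$ is a stationary Markov chain on a finite set. In frame $t$ the SU picks a rule $u$ from a finite set and observes a function of $(u,Z_t)$. It obtains a service $S(t)\in\{0,\dots,S_{\max}\}$, which is determined by $u$ and the observation. The arrivals $A(t)\in\{0,\dots,A_{\max}\}$ are a function of a finite irreducible Markov chain, independent of $Z$, and have mean rate $\lambda>0$. The buffer is infinite and first-in-first-out. We write $A(t,t']$ and $S(t,t']$ for sums over frames $t+1,\dots,t'$.

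A *policy* picks each rule using past observations, the arrival chain up to the present frame, and private randomness. A *plan* of length $L$ is a deterministic policy for $L$ frames that uses only its own observations. We assume throughout:

- **A1.** All transition probabilities of $Z$ are positive.
- **A2.** In some state of $Z$, every rule yields zero service.
- **A3.** Some plan has mean service per frame greater than $\lambda$.

A1 and A2 hold in the model of [1] when $0<p_{idle}<1$. They also hold for heterogeneous two-state Markov channels with positive transition probabilities, and they allow dependence across channels.

A packet that arrives in frame $t$ and leaves in frame $t'$ has delay $t'-t$. It is *late* if its delay exceeds $D$. Let $N_T$ be the number of late packets among those arriving in the first $T$ frames, and put
$$\mathcal P_d(\pi,D)=\limsup_{T\to\infty}\frac{\mathbb E_\pi N_T}{\lambda T}.$$
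We seek
$$E^*=\lim_{D\to\infty}-\frac1D\log\inf_\pi\mathcal P_d(\pi,D).\tag{1}$$
The existence of this limit is part of the result.

Let $\Lambda(\theta)=\lim_L L^{-1}\log\mathbb E e^{\theta A(0,L]}$. This function is convex and differentiable, and $\Lambda'(0)=\lambda$ [14, Sec. 3.1]. Put $I(a)=\sup_{\theta\ge0}(\theta a-\Lambda(\theta))$, which is nondecreasing and vanishes on $[0,\lambda]$. For the service, put
$$m_L(\theta)=\min_{\text{plans}}\mathbb E e^{-\theta S(0,L]},\qquad g(\theta)=-\lim_{L\to\infty}\frac{\log m_L(\theta)}L,\qquad C(\theta)=\frac{g(\theta)}\theta .$$
We call a minimizer a *$(\theta,L)$-plan*, and we call $C$ the *optimal effective capacity curve*.

The equation $\Lambda(\theta)=g(\theta)$ has one positive root $\theta^*$ (Lemma 1). The *classical exponent* is
$$\delta^*=\Lambda(\theta^*)=g(\theta^*).$$
If frames are independent, then $g=\max_u g_u$, where $g_u(\theta)=-\log\mathbb E e^{-\theta S(1)}$ under rule $u$. In the model of [1], $\theta^*$ is therefore the largest root attainable by a fixed stopping rule, which is the quantity maximized there.

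## III. Maximizing the LD Exponent over All Policies

We first establish what can and cannot be achieved in one long block of frames. These estimates lead to the game.

By A1 there is $\kappa\ge1$ such that every transition probability into a state is within a factor $\kappa$ of the stationary probability of that state. Let $p_0>0$ be the least transition probability into the state of A2. Let $\mathcal H_t$ be generated by $Z_1,\dots,Z_t$, the whole arrival chain, and the private randomness.

**Lemma 1.** The limit $g$ exists, and the following hold.

(a) Under every policy, $\mathbb E[e^{-\theta S(t,t+L]}\mid\mathcal H_t]\ge\kappa^{-2}e^{-Lg(\theta)}$. If a $(\theta,L)$-plan is run on these frames, the same expectation is at most $\kappa^2e^{-Lg(\theta)}$.

(b) The function $g$ is continuous, nondecreasing and bounded. The function $C$ decreases strictly from $\mu:=C(0+)>\lambda$ to $0$. Hence $\theta^*$ exists and is unique, and $\Lambda<g$ on $(0,\theta^*)$.

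*Proof.* Given $\mathcal H_t$, the continuation of any policy is a plan. Moreover, the future of $Z$ has a density in $[\kappa^{-1},\kappa]$ with respect to its stationary law. Thus
$$\kappa^{-1}m_Lm_{L'}\le m_{L+L'}\le\kappa\, m_Lm_{L'}.$$
By Fekete's lemma, $g$ exists and $\kappa^{-1}e^{-Lg}\le m_L\le\kappa e^{-Lg}$. One more use of the density bound gives (a).

The function $g$ is nondecreasing and $S_{\max}$-Lipschitz, with $g(0)=0$. Since $m_L\ge p_0^L$, it is bounded. If the plan of A3 is repeated, its block service is a function of a finite irreducible chain. The limiting log-moment generating function of this service has the mean as its slope at zero. Hence $\liminf_{\theta\downarrow0}C(\theta)>\lambda$, and $g(\theta)>0$ for all $\theta>0$.

For strict monotonicity, fix $\theta>0$ and $0<\omega<1$. Choose $k$ with $\kappa^{-4}e^{kg(\theta)}\ge2$, and run a $(\theta,L)$-plan with $L=kN$. Let $U_t$ be the expectation of $e^{-\theta S(t,L]}$ given the observations up to frame $t$. Restarting with a $(\theta,L-t)$-plan cannot improve an optimal plan, so (a) gives
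$$\kappa^{-2}\le U_t\,e^{(L-t)g(\theta)}\le\kappa^2 .$$
The process $M_t=e^{-\theta S(0,t]}U_t$ is a martingale. Each ratio $Y_i=M_{ik}/M_{(i-1)k}$ has conditional mean one. It is at least $2$ when the corresponding $k$ frames give no service, an event of conditional probability at least $p_0^k$.

With $d=1+\omega-2^\omega>0$, we have $y^\omega\le1+\omega(y-1)-d\,\mathbb 1\{y\ge2\}$ for all $y\geq 0$. Applying this to each $Y_i$ gives
$$m_L(\omega\theta)\le\mathbb E M_L^\omega\le m_L(\theta)^\omega(1-dp_0^k)^N .$$
Thus $g(\omega\theta)>\omega g(\theta)$. The assertions about $\theta^*$ follow because $\Lambda(\theta)/\theta$ is nondecreasing and starts at $\lambda$. ∎

Put $G=g(\infty)$ and $C(\infty)=0$. In the next lemma, $A$ and $S$ are the totals over a block $(t,t+L]$. The field $\mathcal F$ contains the private randomness and both chains up to frame $t$. The field $\mathcal F'$ also contains the arrival chain during the block.

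**Lemma 2.** There is a constant $b\ge0$ for which the following hold.

(a) For all $\theta\ge0$, $\mathbb E[e^{\theta A}\mid\mathcal F]\le e^{L\Lambda(\theta)+b(1+\theta)}$. The variable $a=(A-b)^+/L$ satisfies $\mathbb E[e^{LI(a)}\mid\mathcal F]\le e^b(LA_{\max}+1)$.

(b) Fix $a\geq 0$ with $I(a)<\infty$, and $\eta>0$. For large $L$, $\mathbb P\{A\ge L(a-\eta)\mid\mathcal F\}\ge e^{-L(I(a)+\eta)}$.

(c) Under a $(\theta,L)$-plan with $\theta>0$, the fraction $\varphi=\min\{1,S/(LC(\theta))\}$ satisfies $\mathbb E[e^{L(1-\varphi)g(\theta)}\mid\mathcal H_t]\le1+\kappa^2$.

(d) Fix $\theta\in(0,\infty]$ and $\eta>0$. For large $L$, uniformly over policies, there is an $\mathcal F'$-measurable $\varphi\in[0,1]$ such that
$$\mathbb P\{S\le L(\varphi C(\theta)+\eta)\mid\mathcal F'\}\ge e^{-L((1-\varphi)g(\theta)+\eta)}.$$

*Proof.* (a) Let $f$ be the right Perron vector of the $\theta$-tilted transition matrix of the arrival chain. Its eigenvalue is $e^{\Lambda(\theta)}\le e^{\theta A_{\max}}$. Along a transition $x\to y$ of probability $p>0$, we therefore have $f(y)\le f(x)e^{\theta A_{\max}}/p$. By irreducibility, $\max f/\min f\le e^{b(1+\theta)}$ for a constant $b$. This gives the first bound.

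By Chernoff's inequality, each value $a$ then has conditional probability at most $e^{b-LI(a)}$. There are at most $LA_{\max}+1$ values, which gives the second bound.

(b) From every initial state, $A/L$ satisfies the LD principle whose rate function is the Legendre transform of $\Lambda$ [14, Thm. 3.1.2]. Apply its lower bound to the interval $(a-\eta,\infty)$.

(c) We have $e^{L(1-\varphi)g(\theta)}=\max\{1,e^{Lg(\theta)-\theta S}\}$. Now use Lemma 1(a).

(d) Let $\theta<\infty$ and $q=\kappa^2(LS_{\max}+1)$. By Lemma 1(a), some $\mathcal F'$-measurable integer $k$ satisfies
$$\mathbb P\{S=k\mid\mathcal F'\}\ge e^{\theta k-Lg(\theta)}/q .$$
The left side is at most one, so $k\le LC(\theta)+(\log q)/\theta$. Take $\varphi=\min\{1,k/(LC(\theta))\}$. For $\theta=\infty$, letting $\theta\to\infty$ in Lemma 1(a) gives $\mathbb P\{S=0\mid\mathcal F'\}\ge\kappa^{-2}e^{-LG}$, and we take $\varphi=0$. ∎

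**The serve or pay game.** Define
$$\Gamma(C(\theta))=g(\theta)\quad(0<\theta\le\infty),\qquad\Gamma(r)=0\quad(r\ge\mu).$$
By Lemma 1, $\Gamma$ is continuous and nonincreasing on $[0,\infty)$, with $\Gamma(0)=G$.

Fix an integer $n$, which represents the delay bound in rounds. Each round has three moves.

1. Nature sends an amount $a\ge0$ of work and pays $I(a)$.
2. The SU names a rate $r\ge0$.
3. Nature either serves $r$ at no charge, or serves nothing and pays $\Gamma(r)$.

Nature wins in round $t$ if the work sent up to round $t-n$ exceeds the service given up to round $t$. It tries to win as cheaply as possible.

The position after round $t$ is $x=(x_0,\dots,x_n)$, where $x_i$ is the work sent up to round $t-n+i$ minus all service so far. The initial position is $0$. Write $x^a=(x_1,\dots,x_n,x_n+a)$, and let $y-r$ denote subtraction of $r$ from every coordinate of $y$.

Let $V_h(x)$ be the price of winning within $h$ rounds. If $x_0>0$, then $V_h(x)=0$. Otherwise $V_0(x)=\infty$ and
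$$V_{h+1}(x)=\inf_{a\ge0}\Big\{I(a)+\sup_{r\ge0}\min\big[V_h(x^a-r),\ \Gamma(r)+V_h(x^a)\big]\Big\}.\tag{2}$$
By induction, $V_h(x)$ is nonincreasing in $h$ and in $x$. Put $v_n=\lim_hV_h(0)$. Nature can always send $\lambda$ and refuse service $n+1$ times, so
$$V_h(0)\le(n+1)G\qquad(h>n).\tag{3}$$

Define the *toll* at $y$ by
$$\Delta_h(y)=\sup_{r\ge0}\min\{V_h(y-r)-V_h(y),\ \Gamma(r)\}\in[0,G],$$
with $\Delta_h(y)=0$ if $V_h(y)=\infty$. The expression in braces in (2) equals $I(a)+V_h(x^a)+\Delta_h(x^a)$.

**Lemma 3.** Let $\Delta=\Delta_h(y)$. If $\Gamma(r)>\Delta$, then $V_h(y-r)\le V_h(y)+\Delta$. If $\Gamma(r)<\Delta$, then $V_h(y-r)\ge V_h(y)+\Delta$.

*Proof.* We may assume $V_h(y)<\infty$. The first claim is immediate from the definition. For the second, rates $r'\ge r$ contribute at most $\Gamma(r)<\Delta$ to the supremum. The supremum is thus approached by rates $r'<r$, each of which contributes at most $V_h(y-r)-V_h(y)$. ∎

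A real block ends with a fraction $\varphi$ of service and a fraction $1-\varphi$ of payment, whereas the game allows only the two extremes. We will round $\varphi$ to a bit. To keep the rounding errors from accumulating, we restrict $\theta$ to a grid of levels and keep a separate account for each level.

For $n\ge4$, let
$$\varepsilon=n^{-1/2},\qquad\rho=1-\varepsilon,\qquad\gamma_j=G\rho^j\quad(j\ge0),$$
so that $\sum_j\gamma_j=G/\varepsilon$. Let $\theta_0=\infty$, and for $j\ge1$ choose $\theta_j$ with $g(\theta_j)=\gamma_j$. Put $r_j=C(\theta_j)$. Then $r_0=0$, $\Gamma(r_j)=\gamma_j$, and $\sigma_j:=r_{j+1}-r_j>0$. Finally, set
$$H_j=1+\Big\lceil\frac{(n+1)G}{\gamma_{j+1}}+\frac{nA_{\max}}{\sigma_j}\Big\rceil,\qquad J=\min\{j\ge1:H_0\gamma_j<G\},\qquad H=\sum_{j=0}^JH_j.\tag{4}$$

**Theorem 1.** Under A1–A3, the limit (1) exists and
$$E^*=\lim_{n\to\infty}\frac{v_n}n .$$
More precisely, for every $n\ge4$ and every $h>H$,
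$$\Big|E^*-\frac{V_h(0)}n\Big|\le\frac{6G}{\sqrt n}.$$
As $D\to\infty$, Algorithm A below achieves an exponent of at least $E^*-12G/\sqrt n$.

*Proof.* Let $\underline E$ and $\overline E$ be the lower and upper limits in (1), and let $v=V_h(0)$. We will show
$$\frac{\rho^2(v-2G-G/\varepsilon)}{n+2}\le\underline E\le\overline E\le\frac{v/\rho+G/\varepsilon}{n},\tag{5}$$
with the left bound achieved by Algorithm A. By (3), both ends of (5) are within $6G/\sqrt n$ of $v/n$. Letting $n\to\infty$ then gives $\underline E=\overline E$, and all the claims follow.

*Upper bound: a strategy for Nature.* Fix $\eta>0$, and choose $J'$ with $h\gamma_{J'}\le\eta$. We build a binary tree of positions, starting from $0$ with $h$ rounds left.

Consider a position $x$ with $k$ rounds left, $x_0\le0$ and $V_k(x)<\infty$. Necessarily $k\ge1$. Choose $a$ within $\eta/h$ of the infimum in (2), and put $\Delta=\Delta_{k-1}(x^a)$. Let $j\le J'$ be the largest index with $\gamma_j>\Delta$, or $j=0$ if there is none. In all cases,
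$$\gamma_j\le\Delta/\rho+\gamma_{J'} .$$
The children of $x$ are $x^a-\chi r_j$, for $\chi\in\{0,1\}$. By Lemma 3, or trivially when $j=0$,
$$I(a)+(1-\chi)\Delta+V_{k-1}(x^a-\chi r_j)\le V_k(x)+\eta/h .$$
Values therefore stay finite, and every branch reaches $x_0>0$ within $h$ rounds. Along every branch,
$$\sum\big[I(a)+(1-\chi)\gamma_j\big]\le(v+\eta)/\rho+\eta.\tag{6}$$
The tree is finite. We can thus choose $\eta'>0$ such that $2h\eta'$ is smaller than $\eta$ and smaller than $x_0$ at every leaf.

*Upper bound: transfer to the queue.* Take any policy, put $L=\lceil D/n\rceil$, and consider a window of $h$ blocks of $L$ frames. We descend the tree by one node per block. At a node with data $(a,j)$ we require two events:

- the event of Lemma 2(b) for $a$;
- the event of Lemma 2(d) for $\theta_j$.

Both are taken with tolerance $\eta'$. The second supplies a fraction $\varphi$. We choose the bit $\chi$ so that the sum of $\chi-\varphi$ over the rounds at level $j$ stays in $[0,1)$, which is always possible. Consequently,
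$$\sum\varphi r_j\le\sum\chi r_j,\qquad\sum(1-\varphi)\gamma_j\le\sum(1-\chi)\gamma_j+G/\varepsilon.\tag{7}$$

Each required event $\mathcal E$ has conditional probability at least $e^{-L\xi}$, where $\xi$ is measurable with respect to the conditioning field. The product of the variables $\mathbb 1_{\mathcal E}e^{L\xi}$ therefore has mean at least one. By (6) and (7), the numbers $\xi$ always sum to at most
$$w=(v+\eta)/\rho+G/\varepsilon+2\eta .$$
Hence, with probability at least $e^{-Lw}$, all the required events occur.

Suppose they do, and that a leaf is reached in block $i$. By (7) and the choice of $\eta'$, the arrivals in the first $i-n$ blocks exceed the service in the first $i$ blocks. One of these packets then has delay greater than $nL\ge D$.

This applies to every window, so $\mathcal P_d(\pi,D)\ge e^{-Lw}/(\lambda hL)$ for all large $D$, uniformly in $\pi$. Letting $D\to\infty$ and then $\eta\to0$ proves the right side of (5).

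*Lower bound: the policy.* Put $B=\rho^2(v-2G-G/\varepsilon)$. We may assume $B>0$. Use blocks of $L=\lfloor D/(n+2)\rfloor$ frames, with $D$ so large that $Hb/L\le\lambda$.

Packets that arrive during a block are *admitted* at the start of the next block. We count service only against admitted packets, since serving a packet earlier can only reduce delays.

> **Algorithm A** (one cycle, repeated indefinitely)
>
> **Initialization:** No admitted packets are waiting. Set $x=(0,\dots,0,\lambda)$ and $\Xi=0$, and clear all accounts.
>
> **Main body:** For rounds $t=1,2,\dots$, one per block:
>
> 1. Admit the $A$ packets of the previous block. Put $a=(A-b)^+/L$ and $\Delta=\Delta_{h-1-t}(x^a)$.
> 2. If $\Delta\le\gamma_J$, put $j=0$. Otherwise take $j\in\{1,\dots,J\}$ with $\gamma_j<\Delta\le\gamma_{j-1}$.
> 3. Run a $(\theta_{j+1},L)$-plan. With $S$ its service, put $\varphi=\min\{1,S/(Lr_{j+1})\}$.
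> 4. Choose $\chi\in\{0,1\}$ so that the sum of $\varphi-\chi$ over the rounds at level $j$ stays in $[0,1)$.
> 5. Replace $x$ by $x^a-\chi r_j$, and add $I(a)+(1-\varphi)\gamma_{j+1}$ to $\Xi$.
> 6. If $\Xi>B$, raise an alarm and go to Recovery. Otherwise, end the cycle if no admitted packets remain.
>
> **Recovery:** Keep admitting packets and run $(\theta^*/2,L)$-plans. End the cycle when a block ends with no admitted packets.

*Lower bound: pathwise analysis.* We claim that the main body visits each level $j$ at most $H_j$ times, and that $x_0\le0$ after every round that ends with $\Xi\le B$. We use induction on the round. In particular, the claim gives $t\le H$, so step 1 is well defined.

Suppose that the claim holds through round $t$ and that the main body continues. By steps 3 and 4, the real service so far, divided by $L$, is at least
$$\sum\varphi r_{j+1}\ge\sum\chi r_j+\sum\varphi\sigma_j.\tag{8}$$
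The initial work $\lambda$ in $x$ covers the at most $Hb/L$ units discarded in step 1. The admitted backlog, divided by $L$, is therefore at most $x_n-\sum\varphi\sigma_j$.

This backlog is positive, and $x_n\le x_0+nA_{\max}\le nA_{\max}$. Hence $\sum\varphi\sigma_j\le nA_{\max}$. Also $\sum(1-\varphi)\gamma_{j+1}\le B\le(n+1)G$. The number of visits to level $j$ is the sum of $\varphi+(1-\varphi)$ over those visits, so by (4) it is at most $H_j-1$. Round $t+1$ thus respects the bounds $H_j$.

It remains to control $x_0$. In a round that takes $x$ to $x'$, (2) and Lemma 3 give
$$V_{k+1}(x)\le I(a)+\ell+V_k(x'),$$
where $k$ is the index used in step 1. Here $\ell=(1-\chi)\gamma_{j-1}$ if $j\ge1$, and $\ell=\gamma_J$ if $j=0$.

At each level, $\sum(1-\chi)\le\sum(1-\varphi)+1$. Since $\gamma_{j-1}=\rho^{-2}\gamma_{j+1}$, we obtain
$$\sum\ell\le\rho^{-2}\sum(1-\varphi)\gamma_{j+1}+G/\varepsilon+H_0\gamma_J .$$
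By (2) with $a=\lambda$, the initial position has $V_{h-1}\ge v-G$. Since $H_0\gamma_J<G$, the value of the position after round $t+1$ is strictly greater than
$$v-2G-G/\varepsilon-\rho^{-2}\Xi .$$
If $\Xi\le B$, this value is positive, which forces $x_0\le0$. The claim is proved.

By (8), the inequality $x_0\le0$ after round $t$ means that all packets admitted up to round $t-n$ have left. In a cycle without an alarm, every delay is therefore at most $(n+2)L\le D$.

*Lower bound: alarms are rare.* Let $q_L=e^b(LA_{\max}+1)(1+\kappa^2)$. The two chains are independent, and the algorithm does not inspect arrivals before admitting them. By Lemma 2(a) and (c), $e^{L\Xi}q_L^{-t}$ is thus a supermartingale in the round number $t$. Whatever preceded a cycle, its alarm probability is at most $q_L^He^{-LB}$.

At an alarm, the admitted backlog is at most $HLA_{\max}$. Put $\theta=\theta^*/2$. By Lemmas 1(a) and 2(a), recovery lasts more than $k$ blocks with conditional probability at most
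$$e^{\theta HLA_{\max}}\Big(\kappa^2e^{b(1+\theta)}e^{-L(g(\theta)-\Lambda(\theta))}\Big)^k .$$
Since $g(\theta)>\Lambda(\theta)$, the mean number of recovery blocks stays bounded as $L\to\infty$.

A cycle therefore contains $O(L)\,q_L^He^{-LB}$ late packets on average. At most one cycle starts in each block, and $q_L^H$ is polynomial in $L$. The exponent of Algorithm A is thus at least $B/(n+2)$, which is the left side of (5). ∎

The game also allows us to compare $E^*$ with the classical exponent. Let $\hat g$ be the least concave majorant of $g$ on $[0,\infty)$.

**Theorem 2.** Under A1–A3,
$$\delta^*\le E^*\le\hat g(\theta^*)\le2\delta^* .$$
The lower bound is approached by policies that ignore both the queue and $D$. If $\Lambda$ is linear, then $E^*=\delta^*=\Gamma(\lambda)$.

*Proof.* Take $0<\theta<\theta^*$, and take $L$ so large that $\bar g:=g(\theta)-2L^{-1}\log\kappa$ exceeds $\Lambda(\theta)$. Repeat a $(\theta,L)$-plan forever. A packet of frame $t$ is late only if $A(t-k,t]>S(t-k,t+D]$ for some $k\ge1$. By Lemmas 1(a) and 2(a), this has probability at most a constant times
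$$\sum_{k\geq 1}e^{k\Lambda(\theta)-(k+D)\bar g}=O(e^{-D\bar g}).$$
Letting $L\to\infty$ and then $\theta\uparrow\theta^*$ proves the lower bound.

For the upper bounds, put $a^*=\Lambda'(\theta^*)$ and $r^*=C(\theta^*)$. Then
$$a^*\ge r^*,\qquad I(a^*)=\theta^*(a^*-r^*),\qquad\Gamma(r^*)=\theta^*r^*=\delta^* .$$
To prove $v_n\le w$, it suffices to find, against every strategy of the SU, a winning play of uniformly bounded length and price at most $w$. This follows from backward induction in (2).

Suppose first that $a^*=r^*$, as happens when $\Lambda$ is linear. Fix $0<\eta<a^*$. Nature sends $a^*$ in every round, at no charge, and refuses exactly the rates above $a^*-\eta$. After $t\ge n$ rounds with $k$ refusals,
$$x_0\ge a^*(k-n)+\eta(t-k).$$
Nature therefore wins in bounded time with at most $n+1$ refusals. Thus $v_n\le(n+1)\Gamma(r^*-\eta)$, and letting $\eta\to0$ gives $E^*=\delta^*$. When $\Lambda$ is linear, we also have $r^*=\lambda$.

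Now suppose that $a^*>r^*$. Fix $\eta>0$ and any line $\alpha+\beta\theta$ lying above $g$. Necessarily $\alpha,\beta\ge0$. Nature plays in two phases.

In the first phase it sends $a^*$ and refuses exactly the rates above $r^*$, until $x_n>n(\beta+\eta)$. Each round raises $x_n$ by an amount in $[a^*-r^*,a^*]$, and costs at most $\theta^*$ times that amount. The phase has bounded length and costs at most $\theta^*(n(\beta+\eta)+a^*)$.

In the second phase, which lasts $n$ rounds, Nature sends nothing. It refuses rates $r\ge\mu$, at no charge. Among the other rates, it serves $r\le\beta$ always and serves $r>\beta$ with probability $\beta/r$. The conditional mean service per round is at most $\beta$. The conditional mean payment is at most $\alpha$, because for $r=C(\theta)$,
$$\Gamma(r)(1-\beta/r)=g(\theta)-\beta\theta\le\alpha .$$
Services and payments are bounded by $\mu$ and $G$. For large $n$, Chebyshev's inequality therefore gives a play with total service at most $n(\beta+\eta)$ and total payment at most $n(\alpha+\eta)$. Nature wins this play.

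Hence $E^*\le\alpha+\beta\theta^*$, and minimizing over lines gives $E^*\le\hat g(\theta^*)$. Finally, $g(\theta)\le\delta^*$ for $\theta\le\theta^*$, and $g(\theta)\le r^*\theta$ for $\theta\ge\theta^*$. The line $\delta^*+r^*\theta$ thus lies above $g$, and its value at $\theta^*$ is $2\delta^*$. ∎

**Corollary 1.** Consider two links satisfying A1 and A2, each able to provide some service, with curves $C$ and $\tilde C$. If $C\le\tilde C$, then $E^*\le\tilde E^*$ for every arrival process for which both satisfy A3. Moreover, $C=\tilde C$ if and only if the links satisfy A3 for the same arrival processes and have the same optimal exponent for each of them.

*Proof.* For $0<r<\mu$ we have $\Gamma(r)=rC^{-1}(r)$. So $C\le\tilde C$ implies $\Gamma\le\tilde\Gamma$, and the recursion (2) is monotone in $\Gamma$. This proves the first claim.

By Jensen's inequality, a $(\theta,L)$-plan has mean service at least $LC(\theta)-(\log\kappa)/\theta$. Together with Lemma 1(b), this shows that A3 is equivalent to $\lambda<\mu$. Equal curves therefore give the same admissible traffic and the same exponents.

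Conversely, every rational $\lambda\in(0,\mu)$ is the rate of a periodic arrival process. Its $\Lambda$ is linear, so its optimal exponent is $\Gamma(\lambda)$. These values determine $\Gamma$ by continuity, and hence they determine $C$. ∎

Algorithm A is tuned to $D$. The next theorem shows that such tuning is necessary for any gain over $\delta^*$.

**Theorem 3.** Under A1–A3,
$$\sup_\pi\ \liminf_{D\to\infty}-\frac1D\log\mathcal P_d(\pi,D)=\delta^* .$$

*Proof.* The proof of Theorem 2 gives the inequality "$\ge$" and settles the case $a^*=r^*$. Assume $a^*>r^*$ and fix $\pi$. Consider a window of $T=MN$ frames, with integers $M\ge2$ and $N$, and count time from its start. Put $Y_t=e^{\delta^*t-\theta^*S(0,t]}$.

Let $\nu\le T$ be a stopping time. Consider the policy that follows $\pi$ until $\nu$ and then runs a $(\theta^*,T-\nu)$-plan. Applying both bounds of Lemma 1(a) to this policy gives
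$$\mathbb E[Y_\nu\mid\mathcal H_0]\ge\kappa^{-4}.$$

Put $a=a^*-2\eta$, with $\eta>0$ small, and let $\mathcal A=\{A(0,N]>aN\}$. For large $N$, Lemma 2(b) gives $\mathbb P(\mathcal A)\ge e^{-N(I(a^*)+\eta)}$. Let $\nu$ be the first $t\le T$ with $S(0,t]\ge aN-S_{\max}$, or $T$ if there is none. Then $S(0,\nu]<aN$, so on $\mathcal A$ some packet has delay greater than $\nu-N$.

For some $t\le T$, we have $\mathbb E[Y_t\mathbb 1\{\nu=t\}\mid\mathcal A]\ge\kappa^{-4}/T$. Put $D=t-N$.

If $t<T$, then $\mathbb P\{\nu=t\mid\mathcal A\}\ge e^{\theta^*aN-\delta^*t-O(\log N)}$. Since a probability is at most one, $D\ge(a^*/r^*-1)N/2$ for small $\eta$ and large $N$. Moreover,
$$\mathbb P(\mathcal A,\ \nu=t)\ge e^{-\delta^*D-(1+2\theta^*)\eta N-O(\log N)} .$$
If $t=T$, then $D=(M-1)N$, and $Y_T\le e^{\delta^*T}$ gives
$$\mathbb P(\mathcal A,\ \nu=T)\ge e^{-\delta^*D-(\theta^*a^*+\eta)N-O(\log N)} .$$

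Given $\zeta>0$, choose $\eta$ small and $M$ large. For all large $N$, both bounds are then at least $e^{-(\delta^*+\zeta)D}$.

The number $D$ may depend on the window. However, among consecutive windows, one value occurs with upper density at least $1/T$. For this value, $\mathcal P_d(\pi,D)\ge e^{-(\delta^*+\zeta)D}/(\lambda T^2)$. Since $D$ is of order $N$, letting $N\to\infty$ completes the proof. ∎

## IV. Results and Discussion

We now show that the factor two in Theorem 2 cannot be lowered. Independent frames and two rules, $u_+$ and $u_-$, are enough. Write $g_\pm$ for $g_{u_\pm}$.

> **Algorithm B** (with parameter $\beta\ge0$)
>
> Starting from an empty queue, use $u_+$ until the backlog at the end of a frame exceeds $\beta D$. Then use $u_-$. Start again whenever a frame ends with an empty queue.

**Lemma 4.** Suppose that frames are independent, that $0<\theta_-<\theta<\theta_+$, and that
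$$\Lambda(\theta)\le g_+(\theta),\qquad\Lambda(\theta_-)<g_-(\theta_-),\qquad\Lambda(\theta-\theta_-)\le g_+(\theta)-g_-(\theta_-).\tag{9}$$
Then Algorithm B has exponent at least
$$\min\{g_-(\theta_-)+(\theta-\theta_-)\beta,\ \ g_+(\theta_+)-(\theta_+-\theta)\beta\}.\tag{10}$$

*Proof.* Count frames from the start of a cycle, and put $X(k)=A(0,k]-S(0,k]$. By A2 and (9), the service under $u_+$ is not constant. So $g_+$ is strictly concave, and $\Lambda(\theta_-)<g_+(\theta_-)$.

Chernoff's inequality at $\theta_-$ now shows that the cycle length has an exponential tail, uniformly in $D$. Cycles longer than $D^2$ thus contribute $e^{-\Omega(D^2)}$ late packets on average.

By a union bound, it suffices to fix the arrival frame $t\le D^2$ of a late packet, together with the switching frame $\nu$ if $\nu\le t+D$. We may then bound the probability under the corresponding deterministic schedule of rules. Lateness implies
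$$Y:=A(0,t]-S(0,t+D]>0 .$$

If there is no switch by frame $t+D$, then $S(t,t+D]<X(t)\le\beta D$. Hence
$$\theta X(t)-\theta_+S(t,t+D]\ge-(\theta_+-\theta)\beta D .$$
By (9) and Lemma 2(a), the exponential of the left side has mean $O(e^{-Dg_+(\theta_+)})$. This gives the second term of (10).

If $\nu\le t+D$, then
$$(\theta-\theta_-)X(\nu)+\theta_-Y\ge(\theta-\theta_-)\beta D .$$
Up to an additive constant, the log-moment of the left side is bounded by a sum over frames $k\le t+D$, with the following terms.

| Frames | Contribution per frame |
|---|---|
| $k\le\min(t,\nu)$ | $\Lambda(\theta)-g_+(\theta)\le0$ |
| $\nu<k\le t$ | $\Lambda(\theta_-)-g_-(\theta_-)\le0$ |
| $t<k\le\nu$ | $\Lambda(\theta-\theta_-)-g_+(\theta)\le-g_-(\theta_-)$ |
| $k>\max(t,\nu)$ | $-g_-(\theta_-)$ |

The sum is at most $-Dg_-(\theta_-)$, which gives the first term of (10). ∎

**Theorem 4.** For every $\zeta>0$, there is a system satisfying A1–A3 in which Algorithm B has exponent greater than $(2-\zeta)\delta^*$. The system has service $s(K-k)$, independent frames and i.i.d. arrivals. Its channels are unequal and dependent within a frame.

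*Proof.* Fix an integer $M\ge2$ and let $K\to\infty$. The system consists of independent components:

- one reliable channel, busy with probability $e^{-K^2}$;
- $K$ bands of $K$ channels each, where a band is entirely busy with probability $e^{-1}$ and entirely idle otherwise;
- arrivals of $MK$ packets with probability $e^{-MK}$, and no packets otherwise.

Thus $\Lambda(\theta)/K\to M(\theta-1)^+$.

Rule $u_+$ senses only the reliable channel, so $g_+(\theta)/K\to\theta$. Let $\ell=\lceil K^{3/4}\rceil$. Rule $u_-$ tries one channel in each of up to $K-2\ell$ bands. When it finds an idle one, it senses $\ell-1$ more channels of that band and transmits. Its service is zero with probability $e^{-(K-2\ell)}$, and at least $\ell^2$ otherwise. Hence $g_-(\theta)/K\to1$ for each $\theta>0$.

Take
$$\theta_-=1/M,\qquad\theta=1+1/M,\qquad\theta_+=M,\qquad\beta=K(1-1/M).$$
After division by $K$, the conditions (9) tend to the strict inequalities $1<1+1/M$, $0<1$ and $0<1/M$. They therefore hold for large $K$. The two terms of (10), divided by $K$, tend to $2-1/M$ and $2-1/M^2$.

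It remains to bound $\delta^*$. Take any rule $u$. Let $k$ be the number of slots it spends sensing when the reliable channel is idle and all bands are busy. It makes these same observations with probability at least $(1-e^{-K^2})e^{-k}$, and its service is then at most $K-k$. Uniformly in $u$,
$$g_u(\theta)\le k+\theta(K-k)+o(1)\le K\max\{1,\theta\}+o(1).$$
For every $\theta'>M/(M-1)$ and large $K$, we thus have $\Lambda(\theta')>g(\theta')$. It follows that $\delta^*\le g(\theta')\le K\theta'+o(1)$.

The ratio of the exponent of Algorithm B to $\delta^*$ therefore has lower limit at least $(2-1/M)(1-1/M)$. Take $M$ large. ∎

The example shows where the gain comes from. Against the reliable channel alone, one traffic burst is enough to cause a long delay. Against the search for a wide band alone, one run of failed searches is enough. Algorithm B keeps the reliable channel until the backlog is nearly too large to be cleared in time, and then starts searching. A long delay now requires both rare events, and their exponents add.

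Theorem 2 also identifies cases with no gain. If $g$ is concave, then $E^*=\delta^*$. This happens, for instance, when for each $L$ the same plan is optimal for all $\theta$. In the model of [1], the best fixed stopping rule always achieves at least half of the optimal exponent.

Theorem 1 separates the design problem into two parts. The first is to find the $(\theta,L)$-plans, and it does not involve the traffic. In the model of [1], such a plan repeats one stopping rule, which is found for fixed $\theta$ by backward induction over $O(W^2)$ decision states. In general, $-L^{-1}\log m_L$ is within $L^{-1}\log\kappa$ of $g$. The second part is the recursion (2), which involves neither the hidden spectrum state nor the sensing mechanism. Its position has $n+1$ coordinates, and we do not claim an efficient algorithm for it.

## V. Conclusion

For Markov traffic and hidden Markov spectra satisfying A1–A3, we determined the best delay exponent of a hardware constrained secondary user over all causal policies. The optimal effective capacity curve contains all the information about the link that this exponent depends on. The usual calculation with that curve gives the optimum for policies that do not depend on the delay bound. When the bound is known, the optimum is given by the serve or pay game, and it can be up to twice as large. It remains open whether the game can be solved efficiently, and how large the gain can be for independent and identical channels.
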